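# The Minimax Regret of Stationary Energy-Constrained Scheduling with Offline History: A General Formula and Its Local Form

Claude

*Autonomous unpublished manuscript*

**Abstract**—A satellite sends tasks to $M$ ground stations under energy budgets and learns their mean transmission latencies from bandit feedback and offline records. We determine the regret of this problem network by network. We assume i.i.d. traffic states with a known law, sub-Gaussian latencies, $H_m\ge1$ records for station $m$, and budgets that bound the cumulative conditional mean energy on every sample path. A network is then summarized by a convex function $\Phi$ of the station loads, and its minimax regret over $T$ slots is governed by

$$\sup_{x,y}\Big\{\sum_m\big|\sqrt{H_m+Tx_m}-\sqrt{H_m+Ty_m}\big|-T\big[\Phi(x)+\Phi(y)-2\Phi(\tfrac{x+y}2)\big]\Big\}.$$

Our upper and lower bounds agree up to an additive $1/T$ and a factor $\chi^2\rho^{-1}\mathrm{polylog}(MT)$, where $\rho$ is the smallest nonzero normalized load and $\chi\le M$. When the stations are substitutes, $\chi=1$. The result also has a local form. At every latency vector, one optimistic policy comes within such a factor of the best worst-case regret on a neighborhood with radii $\chi\,\mathrm{polylog}(MT)/\sqrt{H_m}$.

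**Index Terms**—Satellite-terrestrial integrated networks, constrained bandits, offline history, minimax regret, gross substitutes.

## 1 Introduction

A low Earth orbit satellite relies on ground stations (GSs) to process the data it collects. Its scheduler has to learn which links are fast while respecting energy budgets in orbit and on the ground. Gao *et al.* [1] combined virtual queues, confidence bounds and offline records for this task. Their cumulative regret bound is $O(T/V+1+T\sqrt{\log T/(T+H_{\min})})$, where $V$ is a control parameter and $H_{\min}$ is the shortest record length.

The order of this bound does not depend on the budgets, the visibility pattern or the processing costs, and it sees the history through a single number. A designer would like to know what learning costs in a given network, and which records reduce that cost.

Three difficulties stand in the way. *First*, control and learning are coupled: the budgets determine the loads, and the loads determine both what is observed and how much an error costs. *Second*, the control cost can be flat in some directions and curved in others, so no single curvature parameter describes it. *Third*, a sharp lower bound must add up the losses of many stations, although a policy may sample a station only when the other stations make it relevant.

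We resolve these difficulties under the assumptions listed in the abstract. Our contributions are as follows.

- **Instance-Wise Upper Bound:** For every convex control cost, the regret of an optimistic policy at a latency vector $w$ is at most an explicit modulus $\Gamma_\lambda(w)$, plus $1/T$ (Theorem 1).
- **Local Lower Bound:** For Gaussian latencies, no admissible policy improves on this modulus throughout a neighborhood of $w$ by more than a factor $\chi^2\rho^{-1}\mathrm{polylog}(MT)$, up to the same additive term (Theorem 2). Always $\chi\le M$. For polymatroid load regions with separable convex costs, $\chi=1$.
- **Minimax Formula:** Taking the worst case over $w$ gives the formula in the abstract (Theorem 3).
- **Value of Offline History:** The formula is convex in the vector of record lengths, and it limits what additional records can achieve (Corollary 2).

Section 2 reviews earlier work. Sections 3 and 4 present the model and the policy. Section 5 states the results, Section 6 evaluates them on examples, and Section 7 concludes. The main proofs are in the appendices.

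## 2 Related Work

**Works on Constrained Bandits:** Virtual queues [2] were combined with confidence bounds in [3] and [1]. Knapsack constraints and general convex objectives were treated in [4], [5], with square-root guarantees. The minimax bounds for semi-bandits in [6], [7] concern the worst structure of a given size. Logarithmic regret is known for special knapsack instances [8].

**Works on Curved Costs:** Berthet and Perchet [9] study unknown convex losses of the arm frequencies. They obtain fast rates for strongly convex losses with an interior optimum. Ji *et al.* [10] determine the regret of the Kullback–Leibler regularized bandit up to logarithms.

**Works on Offline History:** Shivaswamy and Joachims [11] introduced the index that we use. Cheung and Lyu [12] give tight bounds for multi-armed bandits with unequal, and even biased, records, and treat combinatorial actions as well.

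**Works on General Complexity Measures:** The decision-estimation coefficient [13] covers far more models than ours, but its upper and lower bounds are separated by an estimation term that grows with the dimension. Describing a risk by a modulus goes back to Donoho and Liu [14]. A local version for stochastic convex optimization appears in [15].

**Novelty of Our Work:** To our knowledge, no earlier result gives matching bounds for every known convex cost and every vector of record lengths. The policy is not new in principle: it is the optimistic rule of [5] with the index of [11]. The new parts are the modulus, a pathwise analysis that attains it, and a lower bound that loses no power of $M$ for substitutes. We borrow the self-bounding step from [16], the sum over coordinates from Assouad's method [17], and an isoperimetric property of the logistic law from [18].

## 3 System Model

### 3.1 Basic Model

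There are $M$ GSs and $T$ slots. The state of a slot lists the visible GSs, the arriving tasks and their energy parameters. States are i.i.d., with a known law on a finite set.

In each state, the scheduler takes a decision from a compact set, for example an assignment of tasks together with CPU frequencies. The decision determines, continuously:

- a *load* for each GS, namely the normalized amount of data sent to it, which lies in $\{0\}\cup[\rho,1]$;
- a known cost, such as the processing latency;
- a vector of energy consumptions.

### 3.2 System Workflow

At the start of slot $t$, the scheduler selects a *rule* $a_t$, which maps each state to a distribution over decisions. We write $x(a)$, $p(a)$ and $e(a)$ for the mean load, known cost and energy under rule $a$. Put $x_t=x(a_t)$ and $\bar x=\frac1T\sum_tx_t$.

Each unit of load on GS $m$ incurs latency $W_m(t)$. This value is observed exactly when the load of GS $m$ is positive. Hence

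$$x_{t,m}\le\Pr\big(W_m(t)\text{ is observed}\mid\text{past},a_t\big)\le x_{t,m}/\rho. \tag{1}$$

The vectors $W(t)$ are i.i.d., independent of the states, and have an unknown mean $w\in\mathbb R^M$. Each $W_m(t)-w_m$ is 1-sub-Gaussian, and different GSs may be correlated. Before slot 1, the scheduler receives $H_m\ge1$ i.i.d. records distributed as $W_m(1)$, independent of the online process.

### 3.3 Energy Constraints

Let $\gamma$ be the vector of per-slot budgets, and assume that some rule has $e(a)\le\gamma$. A policy is *admissible* if

$$\sum_{t=1}^Te(a_t)\le T\gamma\quad\text{almost surely}.$$

This implies the expected-energy constraints of [1] at horizon $T$. The realized energy differs from the left side by a martingale with bounded increments.

### 3.4 Problem Formulation

Let $\mathrm{OPT}(w)=\min\{w\cdot x(a)+p(a):e(a)\le\gamma\}$. The cumulative regret is

$$\mathrm{Reg}(w)=\mathbb E\sum_{t=1}^T\big(w\cdot x_t+p(a_t)\big)-T\,\mathrm{OPT}(w).$$

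The *minimax regret* $R^*$ is the infimum, over admissible policies, of the worst regret over all latency laws above.

The *local minimax regret* $R(w,r)$ restricts the worst case to means $w'$ with $|w'_m-w_m|\le r_m$ for all $m$. In this definition the policy may know $w$ and $r$.

Throughout, $L=10\log(3MT)$, and $c,C$ denote positive absolute constants.

## 4 Algorithm Design

### 4.1 Problem Reformulation

Define the *control cost*

$$\Phi(x)=\min\{p(a):x(a)=x,\ e(a)\le\gamma\}.$$

Rules can be mixed, so $\Phi$ is closed and convex, with a compact domain $\mathcal X\subseteq[0,1]^M$. The *gap* of a load vector is

$$G_w(x)=w\cdot x+\Phi(x)-\mathrm{OPT}(w)\ge0 .$$

The uniform mixture of $a_1,\dots,a_T$ is a rule with mean load $\bar x$. So every admissible policy satisfies

$$\mathrm{Reg}(w)\ge T\,\mathbb E\,G_w(\bar x). \tag{2}$$

If each $a_t$ attains the minimum defining $\Phi(x_t)$, then

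$$\mathrm{Reg}(w)=\mathbb E\sum_tG_w(x_t). \tag{3}$$

Our theorems use the network only through (1)–(3). They therefore hold for any closed convex $\Phi$ with a nonempty compact domain in $[0,1]^M$, including bandits that pay a known regularizer $\Phi(x_t)$ in each slot.

### 4.2 Optimistic Static Planning

**Algorithm 1** (Optimistic Static Planning, OSP). In each slot $t$:

1. Let $n_m(t)$ be the number of samples of GS $m$ so far, records included, and let $\hat w_m(t)$ be their mean.
2. Set $\tilde w_m(t)=\hat w_m(t)-\sqrt{2L/n_m(t)}$.
3. Choose $x_t\in\arg\min_x\{\tilde w(t)\cdot x+\Phi(x)\}$, and use a rule that attains $\Phi(x_t)$.

OSP solves one convex program per slot. It has $e(a_t)\le\gamma$ in every slot, so it is admissible. We call the variant with $\tilde w=\hat w$ *greedy planning*.

## 5 Performance Analysis

### 5.1 Regret Upper Bound

For an integer $\tau\ge0$, define

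$$d_\tau(x,y)=\sum_m\big|\sqrt{H_m+\tau x_m}-\sqrt{H_m+\tau y_m}\big|.$$

Fix any minimizer $x^*$ of $G_w$. For $\lambda\ge1$, the *modulus* at $w$ is

$$\Gamma_\lambda(w)=\max_{1\le\tau\le T}\ \max_{x\in\mathcal X}\ \big\{\lambda\,d_\tau(x,x^*)-\tau\,G_w(x)\big\}. \tag{4}$$

The first term measures how much of the cost difference between $x$ and $x^*$ can be hidden in estimation error. The second is the true cost difference.

**Theorem 1.** Let $\lambda_0=10L^2$.

(a) For every network and every latency law with mean $w$, OSP satisfies

$$\mathrm{Reg}(w)\le\Gamma_{\lambda_0}(w)+1/T.$$

(b) Suppose that whenever $|w'_j-w_j|\le\sqrt{2L/H_j}$ for all $j$, every minimizer $x'$ of $G_{w'}$ satisfies $H_m+Tx'_m\ge\frac12(H_m+Tx^*_m)$ for all $m$. Then greedy planning obeys the same bound.

The proof is given in Appendix A.

*Remark 1:* Part (b) says that no exploration bonus is needed once the history rules out starving a station.

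### 5.2 Regret Lower Bound

Let $\underline x_m(w)$ be the least load of GS $m$ among the minimizers of $G_w$. A set $A$ of GSs is a *substitute set* if

$$\underline x_m(w+u)\le\underline x_m(w) \tag{5}$$

for all $w$, all $m\in A$, and all $u$ supported on $A$ with $u_m\ge\max\{0,\max_ju_j\}$. In words, a station whose latency rises at least as much as any other does not gain load. This is a form of the gross substitutes property [19].

Let $\chi$ be the least number of substitute sets that partition the GSs. Subsets of substitute sets are substitute sets. Singletons are substitute sets by concavity of $\mathrm{OPT}$, so $\chi\le M$.

**Proposition 1.** Suppose that $\Phi(x)=\sum_m\varphi_m(x_m)$ on the base polytope of a polymatroid and $\Phi=\infty$ elsewhere. Suppose each $\varphi_m$ is closed and convex, possibly taking the value $\infty$. Then $\chi=1$.

*Proof.* Let $x$ and $x'$ be minimizers at $w$ and $w+u$ with least $m$-th coordinate, and suppose $x'_m>x_m$. The exchange property of base polytopes [20, Ch. 4] gives $j$ with $x'_j<x_j$ such that $x+\epsilon g$ and $x'-\epsilon g$ are bases for all small $\epsilon>0$. Here $g$ is the $m$-th unit vector minus the $j$-th.

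By convexity of $\varphi_m$ and $\varphi_j$, this exchange changes the sum of the two objective values by at most $-\epsilon(u_m-u_j)\le0$. So $x'-\epsilon g$ is also optimal at $w+u$, which contradicts the choice of $x'$. ∎

*Remark 2:* Consider the network of [1] with no binding satellite budget, where GS $m$ needs $l_m$ cycles per unit load for every task. Its mean loads form the base polytope with rank function

$$B\mapsto\mathbb E\big[\text{arriving data}\cdot\mathbf 1\{\text{some GS in }B\text{ is visible}\}\big].$$

Let a cycle at frequency $f\in[f_{\min},f_{\max}]$ consume energy $\kappa_mf^2$. By Jensen's inequality a constant frequency is optimal, so

$$\varphi_m(s)=l_m\max\Big\{s/f_{\max},\ \sqrt{\kappa_ml_m/\gamma_m}\;s^{3/2}\Big\}\quad\text{for }s\le\frac{\gamma_m}{\kappa_ml_mf_{\min}^2},$$

and $\varphi_m=\infty$ beyond. Hence $\chi=1$, for any visibility law. Load caps and minimum shares can be added to $\varphi_m$. With a binding satellite budget or task-dependent cycle counts, we only claim $\chi\le M$.

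**Theorem 2.** Let $1\le\lambda\le e^L$ and $r_m=60\chi L\lambda/\sqrt{H_m}$. For every network and every $w$,

$$\Gamma_\lambda(w)\le C\rho^{-1}\chi^2\lambda^2L^5\,\big(R(w,r)+1/T\big).$$

This holds even if the latencies are known to be independent Gaussians with unit variance.

The proof is given in Appendix B.

**Corollary 1.** Let $r_m=600\chi L^3/\sqrt{H_m}$. For every $w$, the regret of OSP satisfies

$$\mathrm{Reg}(w)\le C\rho^{-1}\chi^2L^9\big(R(w,r)+1/T\big).$$

For any common radius $r\in(0,1]$, the same bound holds with the additional term $C\chi ML^5/r$.

*Remark 3:* OSP thus competes, at all $w$ simultaneously, with policies designed for a neighborhood of $w$. Those policies may also shift energy between slots, which OSP never does.

*Remark 4:* Theorem 2 relies on (2), and hence on the pathwise form of the budgets. We do not claim it for policies that meet the budgets only on average over runs.

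### 5.3 The Minimax Formula

Write $\Delta(x,y)=\Phi(x)+\Phi(y)-2\Phi(\frac{x+y}2)$ and

$$\Gamma^*=\sup_{x,y\in\mathcal X}\big\{d_T(x,y)-T\Delta(x,y)\big\}. \tag{6}$$

**Theorem 3.** For every network, every horizon and all record lengths $H_m\ge1$,

$$\frac{c\,\rho}{\chi^2L^5}\,\Gamma^*-\frac1T\ \le\ R^*\ \le\ 800L^4\,\Gamma^*+\frac1T .$$

OSP attains the upper bound.

**Corollary 2.** As a function of $H=(H_m)_m$, the quantity $\Gamma^*$ has three properties.

1. It is convex and nonincreasing.
2. Adding $K_m$ records for each GS $m$ lowers it by at most $\sum_m\sqrt{K_m}$.
3. Multiplying all record lengths by $k\ge1$ divides it by at most $16k$.

Theorem 3 and both corollaries are proved in Appendix C.

*Remark 5:* By property 1, dividing a measurement budget among the GSs so as to minimize $\Gamma^*$ is a convex problem, apart from rounding.

*Remark 6:* Adding a convex function to $\Phi$ can only increase $\Delta$ or shrink $\mathcal X$. Up to the factors in Theorem 3, an additional known convex cost or constraint on the loads never makes learning harder.

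## 6 Case Studies

We evaluate the modulus analytically in three situations. The symbol $\asymp$ hides constant factors.

### 6.1 Linear Control Costs

If $\Phi$ is affine on $\mathcal X$, then $\Gamma^*$ is the $d_T$-diameter of $\mathcal X$. Visibility, capacities and minimum shares matter only through this diameter.

For the full simplex with $M\ge2$,

$$\Gamma^*\asymp\max_{x\in\mathcal X}\sum_m\big(\sqrt{H_m+Tx_m}-\sqrt{H_m}\big).$$

The upper bound is the triangle inequality through the origin. For the lower bound, let $y$ be the vertex whose summand is smallest. The maximum is attained by water-filling. This recovers, up to logarithms, the worst-case rate of [12] for unbiased records.

### 6.2 Curved Control Costs

Let $M\ge3$, $H_m=H$, and $\Phi(x)=\sum_m\varphi(x_m)$ on the simplex. Suppose $\varphi$ is continuous with $\varphi''(s)=s^{q-2}/\eta$, where $1\le q\le2$. Then

$$\Gamma^*\asymp M\max_{0<z\le1/M}\psi(z),\qquad\psi(z)=\min\Big\{\frac{Tz}{\sqrt{H+Tz}},\ \frac{\eta Tz^{2-q}}{H+Tz}\Big\}. \tag{7}$$

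To see this, consider a coordinate with values $z\pm h$ in (6). Its distance term is $\asymp Th/\sqrt{H+Tz}$, and its second difference is $\asymp h^2z^{q-2}/\eta$. Optimizing over $h\le z$ gives $\asymp\psi(z)$.

Since $\psi(z)/z$ is nonincreasing and the midpoints sum to one, the total is at most a constant times the right side of (7). Conversely, perturb $\lfloor(M-1)/2\rfloor$ pairs of stations in opposite directions around $z$, and put the remaining load on one more station.

For $q=1$, $H=1$, $\eta\ge1$ and $T\ge M$, equation (7) gives $\min\{\sqrt{MT},\eta M\}$. This is the rate of [10] up to logarithms. For $q>1$ and fixed $M$ and $\eta$, it gives three regimes:

| Record length | Order of $\Gamma^*$ |
|---|---|
| $H\le T^{(2q-2)/(2q-1)}$ | $T^{(q-1)/(2q-1)}$ |
| $T^{(2q-2)/(2q-1)}\le H\le T$ | $(T/H)^{q-1}$ |
| $H\ge T$ | $T/H$ |

The cost in Remark 2 has $q=3/2$ when the frequency range is unrestricted.

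### 6.3 Busy Networks

In the network of Remark 2, suppose that the optimal frequency of every GS lies strictly below $f_{\max}$. Then $x^*_m>0$ and $\varphi_m$ is strongly convex near $x^*_m$. Hence $G_w(x)\ge\Delta(x,x^*)\ge\alpha\|x-x^*\|_2^2$ for some $\alpha>0$. Completing the square in (4) gives

$$\Gamma_\lambda(w)\le\frac{\lambda^2}{4\alpha}\sum_m\frac{T}{H_m+Tx_m^*}.$$

So OSP has polylogarithmic regret at each such instance.

Minimizers at $w'$ lie within distance $\|w'-w\|_2/\alpha$ of $x^*$. Theorem 1(b) therefore applies once every $H_m$ exceeds an instance-dependent multiple of $L$. This agrees with the simulations in [1], where a different scheduler performed well without exploration in a network that nearly exhausted its budgets.

## 7 Conclusion

For stationary networks with known traffic statistics and pathwise budgets, we expressed the minimax regret through the control cost and the record lengths, and showed that optimism is locally near-optimal. We did not optimize the logarithmic factors. It remains open to reduce the factor $\chi^2$ outside the substitutes case, and to find the corresponding formula when the traffic law must also be learned.

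## Appendix A: Proof of Theorem 1

Write $\Gamma=\Gamma_{\lambda_0}(w)$, $X_m(t)=\sum_{s\le t}x_{s,m}$ and $Z=\sum_tG_w(x_t)$.

**Step 1: The good event.** Let $\mathcal E$ be the event that, for all $m$ and $t$,

$$|\hat w_m(t)-w_m|\le\sqrt{2L/n_m(t)},\qquad n_m(t)-H_m\ge X_m(t-1)/2-L .$$

The samples of each GS are i.i.d., so the first condition fails with probability at most $2MTe^{-L}$. By (1), $\exp\big(X_m(t-1)/2-n_m(t)+H_m\big)$ is a supermartingale starting at 1. So the second condition fails with probability at most $Me^{-L}$. Thus $\Pr(\mathcal E^c)\le(3MT)^{-9}$.

By the choice of $x_t$,

$$G_w(x_t)\le(w-\tilde w(t))\cdot(x_t-x^*). \tag{8}$$

Hence $Z\le TM(\sqrt{2L}+Y)$, where $Y$ is the largest error of the at most $MT$ possible sample means. Since $\mathbb EY^2\le MT$, the Cauchy–Schwarz inequality gives $\mathbb E[Z\mathbf 1_{\mathcal E^c}]\le1/T$. By (3), it remains to show that $Z\le\Gamma$ on $\mathcal E$.

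On $\mathcal E$ we have $H_m+X_m(t)\le(2L+2)\,n_m(t)$, because $H_m\ge1$. Therefore

$$0\le w_m-\tilde w_m(t)\le\frac{5L}{\sqrt{H_m+X_m(t)}},$$

and (8) gives

$$Z\le5L\sum_m\sum_t\frac{(x_{t,m}-x_m^*)_+}{\sqrt{H_m+X_m(t)}}. \tag{9}$$

**Step 2: Comparison with the optimal sample counts.** Fix $m$ and drop it from the notation. Put

$$u_t=\sqrt{H+X(t)},\qquad v_t=\sqrt{H+tx^*},\qquad\bar u_t=\frac{u_t+u_{t-1}}2,\qquad\bar v_t=\frac{v_t+v_{t-1}}2 .$$

Then $\sum_tx_t/\bar u_t=2(u_T-\sqrt H)$ and $\sum_tx^*/\bar v_t=2(v_T-\sqrt H)$.

By convexity, $1/\bar u_t\ge1/\bar v_t-|\bar u_t-\bar v_t|/\bar v_t^2$. Also $u_t\ge\bar u_t$ and $(x_t-x^*)_+=x_t-\min\{x_t,x^*\}$. Together these give

$$\sum_t\frac{(x_t-x^*)_+}{u_t}\le2(u_T-v_T)+\sum_t\frac{(x^*-x_t)_+}{\bar v_t}+\sum_t\frac{x^*\,|\bar u_t-\bar v_t|}{\bar v_t^2}. \tag{10}$$

Since $\bar v_t\ge v_t/2$, we have $x^*/\bar v_t^2\le4/t$. Moreover,

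$$\frac{(x^*-x_t)_+}{v_t}\le\frac2t\Big|\sqrt{H+tx^*}-\sqrt{H+tx_t}\Big|. \tag{11}$$

**Step 3: Self-bounding.** Let $D=(\Gamma+Z)/\lambda_0$ and $\mathsf h=1+\log T\le L/10$.

Apply (4) with $\tau=t$ to the point $X(t)/t$. By convexity, $tG_w(X(t)/t)\le Z$. Hence, with the index $m$ restored,

$$\sum_m|u_{t,m}-v_{t,m}|\le D\quad\text{for every }t.$$

Apply (4) with $\tau=t$ to the point $x_t$, divide by $t$, and sum over $t$. This gives

$$\sum_t\frac{d_t(x_t,x^*)}t\le\frac{\mathsf h\Gamma+Z}{\lambda_0}\le\mathsf hD .$$

Summing (10) over $m$ now bounds the double sum in (9) by $2D+4\mathsf hD+4\mathsf hD\le10\mathsf hD$. So

$$Z\le5L^2D=(\Gamma+Z)/2,$$

that is, $Z\le\Gamma$. This proves (a).

For (b), the estimation errors have either sign, and their size is at most $2.5L/u_{t,m}$. On $\mathcal E$, the hypothesis applies to each $\hat w(s)$. It gives $H_m+tx_{s,m}\ge\frac12(H_m+tx_m^*)$ for all $s$ and all $t\le T$, since the inequality is linear in $t$ and holds at $t=0$ and $t=T$. Averaging over $s\le t$ gives $u_{t,m}\ge v_{t,m}/\sqrt2$.

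By (11), the negative parts therefore add at most $3\mathsf hD$ to the double sum. Thus $Z\le2.5L\cdot13\mathsf hD\le(\Gamma+Z)/2$. ∎

## Appendix B: Proof of Theorem 2

We perturb a group of stations by independent logistic noise. Every center of this prior gives a Bayes lower bound. We then show that some center near $w$ gives a large one. Latencies are independent Gaussians with unit variance throughout.

### B.1 Choosing a Group of Stations

Write $\Gamma=\Gamma_\lambda(w)$ and assume $\Gamma>1/T$, since otherwise there is nothing to prove. Let $(\tau,y)$ attain the maximum in (4), and put $b_m=\max\{y_m,x_m^*\}$.

The $m$-th term of $d_\tau(y,x^*)$ is at most $\tau|y_m-x_m^*|/\sqrt{H_m+\tau b_m}$. Stations with $H_m+\tau b_m\ge(\lambda MT^2)^2$ contribute at most $1/T$ to $\Gamma$ in total. Discard them, together with the stations where $y_m=x_m^*$.

Group the remaining stations by their substitute set and by the dyadic interval $[n,2n)$ that contains $H_m+\tau b_m$. There are at most $k=4\chi L$ groups. So some group $A$, with its value of $n$, satisfies $\tau\zeta h-\tau G_w(y)\ge\Gamma-1/T$, where

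$$\zeta=\frac{k\lambda}{\sqrt n},\qquad h=\sum_{m\in A}|y_m-x_m^*|.$$

In particular,

$$G_w(y)\le\zeta h,\qquad\tau\zeta h\ge\Gamma-1/T. \tag{12}$$

Set

$$S=8\zeta,\qquad\delta=\frac1{40L}\sqrt{\frac{\rho\tau}{Tn}},\qquad\varepsilon=Me^{-L}.$$

### B.2 The Prior

For $v\in\mathbb R^A$, extended by zero outside $A$, define

$$U(v)=\max_x\{v\cdot x-G_w(x)\}.$$

Then $G_{w-v}(x)=G_w(x)-v\cdot x+U(v)$. The function $U$ is convex, and its left partial derivatives are $x_m(v):=\underline x_m(w-v)$.

By (5), $x_m(v)$ is nondecreasing in $v_m$, nonincreasing in each other coordinate, and nondecreasing along the all-ones vector $\mathbf 1$.

Fix a center $\mu\in[-S,S]^A$ and let $v=\mu+\delta\xi$. The $\xi_m$ are i.i.d. with distribution function $F(t)=1/(1+e^{-t})$. Their density $f=F(1-F)$ satisfies $e^{-|t|}/4\le f(t)\le e^{-|t|}$.

On the event $\Xi=\{\|\xi\|_\infty\le L+5\}$, we have $|v_m|\le9\zeta\le r_m$ for $m\in A$, because $n\ge H_m/2$. So on $\Xi$ the mean vector $w-v$ lies in the neighborhood of the theorem.

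For $s\in(0,1)$, define the threshold

$$\theta_{m,s}=\inf\{\xi_m:x_m(\mu+\delta\xi)>s\}\in[-\infty,\infty].$$

It is a function of the other coordinates $\xi_{-m}$, and it is nondecreasing in $s$ and in $\xi_{-m}$. It rises by at most $t$ when $t\mathbf 1$ is added to $\xi_{-m}$. In particular, it is either finite everywhere or identically infinite.

Let $\bar U(\mu)=\mathbb EU(\mu+\delta\xi)$, which is smooth, and put

$$\hat x_m=\partial_m\bar U=\mathbb E\,x_m(v)=\int_0^1\mathbb E[1-F(\theta_{m,s})]\,ds,\qquad J_m=\delta\,\partial_m\hat x_m=\int_0^1\mathbb Ef(\theta_{m,s})\,ds .$$

The monotonicity of $x_m(v)$ gives $\partial_j\hat x_m\le0$ for $j\ne m$, and $\sum_j\partial_j\hat x_m\ge0$. Together with $f\le1-F$, this yields

$$\sum_{j\in A}|\partial_j\hat x_m|\le2J_m/\delta,\qquad J_m\le\hat x_m. \tag{13}$$

Call $m$ *light* at $\mu$ if $\hat x_m(\mu)\le2b_m$. Define

$$J^*=\sup_{\mu\in[-S,S]^A}\ \sum_{m\text{ light at }\mu}J_m(\mu).$$

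The next lemma is a form of logistic isoperimetry [18]. We include its short proof.

**Lemma 1.** Let $\theta=\theta_{m,s}$ be finite, with median $\vartheta$. For $t\ge0$, both $\Pr(\theta>\vartheta+t)$ and $\Pr(\theta<\vartheta-t)$ are at most $e^{-t}$.

*Proof.* For an increasing set $B$, let $g(t)=\Pr(\xi_{-m}+t\mathbf 1\in B)$. Given all coordinates but one, the section of $B$ is a half-line. Since $f=F(1-F)$, the derivative of its probability equals the conditional variance of its indicator.

The Efron–Stein inequality then gives $g'\ge g(1-g)$. So a shift by $t$ multiplies the odds $g/(1-g)$ by at least $e^t$.

Apply this to $B=\{\theta>\vartheta+t\}$ and to $B=\{\theta\ge\vartheta\}$. Membership of $\xi_{-m}+t\mathbf 1$ implies $\theta(\xi_{-m})>\vartheta$ in the first case and $\theta(\xi_{-m})\ge\vartheta-t$ in the second. The two bounds follow. ∎

### B.3 The Bayes Bound

**Lemma 2.** $R(w,r)\ge cT\delta J^*/L-CT\delta\varepsilon$.

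*Proof.* Fix $\mu$ and an admissible policy.

**Step 1: Splitting the gap.** Let $\mathsf D(u)=U(v+u)-U(v)$. For every $u\in\mathbb R^A$,

$$G_{w-v}(x)\ge u\cdot x-\mathsf D(u).$$

Let $u^{(m)}$ keep only coordinate $m$ of $u$. If all coordinates of $u$ have the same sign, the monotonicity of $x_m(v)$ in the other coordinates gives $\mathsf D(u)\le\sum_m\mathsf D(u^{(m)})$. For general $u$, convexity then gives

$$\mathsf D(u)\le\tfrac12\mathsf D(2u_+)+\tfrac12\mathsf D(-2u_-)\le\tfrac12\sum_m\mathsf D(2u^{(m)}).$$

Now optimize each $u_m$ separately. We have

$$\mathsf D(u^{(m)})=\int_0^{u_m}\!\!\int_0^1\mathbf 1\{\xi_m+t/\delta>\theta_{m,s}\}\,ds\,dt,$$

so the result is

$$G_{w-v}(\bar x)\ge\frac\delta2\sum_{m\in A}\int_0^1\Lambda_{m,s}\,ds,$$

where

$$\Lambda_{m,s}=(\theta_{m,s}-\xi_m)_+\mathbf 1\{\bar x_m>s\}+(\xi_m-\theta_{m,s})_+\mathbf 1\{\bar x_m\le s\}.$$

By (2), the policy's worst regret on the neighborhood is at least $\frac{T\delta}2\sum_mB_m$, where

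$$B_m=\int_0^1\mathbb E[\mathbf 1_\Xi\Lambda_{m,s}]\,ds.$$

Fix a light $m$ and drop it from $\theta$ and $\Lambda$. It suffices to prove that $J_m\le CL(B_m+e^{-L})$.

**Step 2: Small loads reveal little.** Fix $\xi_{-m}$ and $s\le16b_m$. Stop the process when the policy selects a rule that would take $\sum_tx_{t,m}$ above $Ts$. The event $\{\bar x_m\le s\}$ is determined by the stopped history.

By (1), the expected number of samples of GS $m$ in that history is at most

$$H_m+Ts/\rho\le32Tn/(\rho\tau).$$

Two values of $\xi_m$ in $[-L-5,L+5]$ give means that differ by at most $3L\delta$. By the chain rule for relative entropy and Pinsker's inequality, the corresponding probabilities of $\{\bar x_m\le s\}$ differ by at most $\frac32\sqrt{32}/40<\frac14$.

Write $\Pr_I$ for probability conditional on $\xi_m\in I$. Let $I,I'$ be intervals in $[-L-5,L+5]$, and let $\mathcal G$ be an event determined by $\xi_{-m}$. Then

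$$\big|\Pr\nolimits_I(\mathcal G,\ \bar x_m\le s)-\Pr\nolimits_{I'}(\mathcal G,\ \bar x_m\le s)\big|\le\tfrac14\qquad(s\le16b_m). \tag{14}$$

Let $\vartheta_s$ be the lower median of $\theta_s$. Call $s$ *active* if $|\vartheta_s|\le L$. For active $s$, define

$$\mathcal G_s=\{|\theta_s-\vartheta_s|\le3,\ \|\xi_{-m}\|_\infty\le L+5\},\qquad I_s^\pm=\vartheta_s\pm[4,5].$$

By Lemma 1, $\Pr(\mathcal G_s)\ge0.89$. Each interval $I_s^\pm$ has prior probability at least $ce^{-|\vartheta_s|}$.

**Step 3: Low levels.** Let $s\le16b_m$ be active. By (14),

$$\Pr\nolimits_{I_s^-}(\mathcal G_s,\ \bar x_m>s)+\Pr\nolimits_{I_s^+}(\mathcal G_s,\ \bar x_m\le s)\ge0.64 .$$

On both events, $\Lambda_s\ge1$ and $\Xi$ holds. Hence

$$\mathbb E[\mathbf 1_\Xi\Lambda_s]\ge ce^{-|\vartheta_s|}. \tag{15}$$

**Step 4: High levels.** Suppose $16b_m<1$, and put $s_0=8b_m$. Since $m$ is light, Markov's inequality gives

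$$\tfrac14\ge\Pr(x_m(v)>s_0)\ge\tfrac12\Pr(\xi_m>\vartheta_{s_0}).$$

So $\vartheta_{s_0}\ge0$. By Lemma 1, the event

$$\mathcal G^\circ=\{\theta_{s_0}\ge-3,\ \|\xi_{-m}\|_\infty\le L+5\}$$

has probability at least $0.94$. Let $I^\circ=[-5,-4]$. There are two cases.

*Case 1:* $\Pr_{I^\circ}(\mathcal G^\circ,\ \bar x_m>16b_m)\ge\frac14$. On this event, $\Lambda_s\ge1$ for all $s\in[8b_m,16b_m]$. So $B_m\ge cb_m\ge cJ_m/2$ by (13), and we are done.

*Case 2:* That probability is below $\frac14$. For every active $s>16b_m$,

$$\Pr\nolimits_{I^\circ}(\mathcal G^\circ\cap\mathcal G_s,\ \bar x_m\le16b_m)\ge0.83-0.25 .$$

By (14), $\Pr_{I_s^+}(\mathcal G_s,\ \bar x_m\le16b_m)\ge0.33$. On this event, $\Lambda_s\ge1$. So (15) holds for these levels too.

**Step 5: Summing over levels.** Outside Case 1, (15) holds for all active $s$. Lemma 1 gives

$$\mathbb Ef(\theta_s)\le\int_0^\infty e^{-t}\Pr(|\theta_s|\le t)\,dt\le(1+|\vartheta_s|)e^{-|\vartheta_s|}.$$

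The right side is at most $(1+L)e^{-|\vartheta_s|}$ for active $s$, and at most $(1+L)e^{-L}$ otherwise. Integrating over $s$ gives $J_m\le CL(B_m+e^{-L})$. ∎

### B.4 Finding a Sensitive Center

**Lemma 3.** $h\le7SJ^*/\delta+\varepsilon$.

*Proof.* For $z\in\{x^*,y\}$, let $\mu^z$ maximize $\mu\cdot z-\bar U(\mu)$ over $[-S,S]^A$. Put

$$E_z=\sum_{m\in A}|z_m-\hat x_m(\mu^z)|.$$

We first bound $E_z$. All quantities in this part are evaluated at $\mu=\mu^z$.

If $z_m>\hat x_m$, optimality forces $\mu_m=S$. If $z_m<\hat x_m$, it forces $\mu_m=-S$. So $\mu\cdot(z-\hat x)=SE_z$.

Jensen's inequality gives $\bar U(\mu)\ge U(\mu)\ge\mu\cdot z-G_w(z)$. Since $G_w\ge0$, we also have $U(v)\le\sum_mv_mx_m(v)$ wherever $U$ is differentiable, hence almost surely. Combining these facts with (12),

$$SE_z\le\zeta h+\delta\sum_{m\in A}\mathbb E[\xi_mx_m(v)]. \tag{16}$$

For a logistic variable $\xi_m$ and any $t$,

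$$\mathbb E[\xi_m\mathbf 1\{\xi_m>t\}]\le(1+|t|)e^{-|t|}\le5L\big(f(t)+e^{-L}\big).$$

Take $t=\theta_{m,s}$ and integrate over $s$. This gives $\mathbb E[\xi_mx_m(v)]\le5L(J_m+e^{-L})$.

If $m$ is not light, then $J_m\le\hat x_m\le2(\hat x_m-z_m)$, because $z_m\le b_m$. Hence $\sum_mJ_m\le J^*+2E_z$.

Since $\zeta=S/8$ and $5L\delta\le S/8$, inequality (16) becomes $E_z\le\frac18(h+J^*+2E_z+\varepsilon)$. That is,

$$E_z\le(h+J^*+\varepsilon)/6 .$$

Now consider the clipped loads $\min\{\hat x_m(\mu),2b_m\}$. Clipping does not increase the distance to $x^*$ or to $y$. So between $\mu^{x^*}$ and $\mu^y$, the clipped loads change in $\ell_1$ norm by at least

$$h-E_{x^*}-E_y\ge(2h-J^*-\varepsilon)/3 .$$

Along the segment joining these two centers, a clipped load can move only while its station is light. The segment has $\ell_\infty$ length at most $2S$. By (13), the total change is therefore at most $4SJ^*/\delta$.

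Comparing the two estimates and using $S\ge\delta$ proves the lemma. ∎

### B.5 Completing the Proof

Lemmas 2 and 3 give

$$R(w,r)\ge\frac{cT\delta^2h}{SL}-CT\delta\varepsilon .$$

We have $T\delta^2=\rho\tau/(1600L^2n)$, $S=8\zeta$ and $n=k^2\lambda^2/\zeta^2$. Also $T\delta\varepsilon\le1/T$. Therefore, by (12),

$$R(w,r)\ge\frac{c\rho\,\tau\zeta h}{k^2\lambda^2L^3}-\frac CT\ge\frac{c\rho\,(\Gamma-1/T)}{\chi^2\lambda^2L^5}-\frac CT .$$

Rearranging proves Theorem 2. ∎

## Appendix C: Proofs of Theorem 3 and the Corollaries

**Lemma 4.** For $\lambda\ge1$,

$$\tfrac12\sup_{x,y\in\mathcal X}\{\lambda d_T(x,y)-T\Delta(x,y)\}\ \le\ \sup_w\Gamma_\lambda(w)\ \le\ 8\lambda^2\Gamma^*.$$

*Proof.* For the first inequality, let $z=(x+y)/2$. For every $w$,

$$\Delta(x,y)=G_w(x)+G_w(y)-2G_w(z).$$

The triangle inequality through $x^*$ then gives

$$\lambda d_T(x,y)-T\Delta(x,y)\le2\Gamma_\lambda(w)+2TG_w(z).$$

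Since $\Phi$ is closed and convex, $\inf_wG_w(z)=0$. This proves the first inequality.

For the second, fix $w$, $\tau$ and $x$ with $\lambda d-\tau g>0$, where $d=d_\tau(x,x^*)$ and $g=G_w(x)$. Let $K=\lceil2\lambda\sqrt{T/\tau}\rceil$, $\epsilon=1/(2K)$ and $z_i=x^*+i\epsilon(x-x^*)$.

Along the segment from $x^*$ to $x$, the function $G_w$ is convex and rises from its minimum $0$ to $g$. So the sum of second differences telescopes:

$$\sum_{i=1}^K\Delta(z_{i-1},z_{i+1})\le G_w(z_{K+1})-G_w(z_K)\le2\epsilon g .$$

Hence some $i$ has $\Delta(z_{i-1},z_{i+1})\le4\epsilon^2g$. For this $i$,

$$d_T(z_{i-1},z_{i+1})\ge\sum_m\frac{T\epsilon\,|x_m-x_m^*|}{\sqrt{H_m+T\max\{x_m,x_m^*\}}}\ge\epsilon\sqrt{T/\tau}\;d .$$

Put $\sigma=\epsilon\sqrt{T/\tau}$, which lies in $[\frac1{8\lambda},\frac1{4\lambda}]$. Then

$$\Gamma^*\ge\sigma d-4\sigma^2\tau g\ge\frac\sigma\lambda(\lambda d-\tau g)\ge\frac{\lambda d-\tau g}{8\lambda^2}.\qquad∎$$

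**Proof of Theorem 3.** Theorem 1 and Lemma 4 give $R^*\le8\lambda_0^2\Gamma^*+1/T$, which is the upper bound. For the lower bound, Lemma 4 gives $\Gamma^*\le2\sup_w\Gamma_1(w)$. Now apply Theorem 2 with $\lambda=1$ and use $R(w,r)\le R^*$. ∎

**Proof of Corollary 2.** Each term of $d_T(x,y)$ equals

$$\Big|\int_{x_m}^{y_m}\frac{T\,ds}{2\sqrt{H_m+Ts}}\Big|,$$

which is convex and nonincreasing in $H_m$. Taking a supremum preserves both properties. This proves property 1.

Adding $K_m$ to $H_m$ raises each square root by an amount in $[0,\sqrt{K_m}]$. It therefore changes the $m$-th term of $d_\tau$ by at most $\sqrt{K_m}$. This proves property 2.

Replacing $H$ by $kH$ divides $d_T$ by at most $\sqrt k$. Applying Lemma 4 to the history $kH$ with $\lambda=\sqrt k$ gives $\Gamma^*(H)\le16k\,\Gamma^*(kH)$. This proves property 3. ∎

**Proof of Corollary 1.** The first claim combines Theorem 1 with Theorem 2 at $\lambda=\lambda_0$.

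For the second, give every GS $K=\lceil(600\chi L^3/r)^2\rceil$ extra records. This cannot increase $R(w,r)$, and it makes the radii in Theorem 2 at most $r$. As in the proof of Corollary 2, it lowers $\Gamma_{\lambda_0}(w)$ by at most $\lambda_0M\sqrt K\le C\chi ML^5/r$. Apply Theorem 1 to the original history and Theorem 2 to the enlarged one. ∎
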